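# AnyCost: One Score for Every Misclassification Cost Model

Claude

*Autonomous unpublished manuscript*

## Abstract

AnyCost is a learning method that is never told the misclassification costs. It outputs one score per instance, and the score is compared with that instance's cost ratio when a decision is needed. We prove that this is nearly as good as training with the costs. Suppose the probability of a positive label lies in a known convex class, such as the weighted votes of a set of weak hypotheses. Then for *every* cost model, the excess cost of AnyCost after $m$ examples is within a factor $O(\log^2 m)$ of the minimax excess cost of learners designed for that cost model. The costs of both kinds of error may be unbounded and may depend arbitrarily on the example, and the class may have unlimited capacity. We characterize the minimax cost by a cost-weighted shattering dimension, and we show that without convexity, ignoring costs can lose a factor of order $m^{1/4}$. We also give a cost-blind boosting algorithm that has a weaker guarantee and makes $O(m^2)$ calls to the weak learner.

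## 1 Introduction

Misclassification costs can enter a learning system at two points. Fan, Stolfo, Zhang and Chan [5] put them into training: their algorithm AdaCost uses the cost of each example in the weight update of boosting. The alternative is to train one model and apply the costs only when predicting [4, 22]. The first approach can concentrate on the expensive examples, while the second needs no retraining when costs change. Experiments have favored each of them [5, 20]. This leaves a basic question: how much can a learner gain from knowing the cost model during training?

With one fixed cost per class, the cost models form a one-parameter family up to scale. The fraud detection problem of [5] is harder, because its costs vary with the transaction. Such a cost model can put all its weight on an arbitrary region and can set a different decision threshold at every instance. The learning problem may be simple on that region at those thresholds, and hopeless elsewhere. A learner that knows the costs can discard the hopeless part. A cost-blind learner must prepare for every region and every choice of thresholds, and there are too many for a union bound.

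We show that for convex models the cost-blind learner still loses almost nothing. Let $M_m(c)$ be the minimax excess cost of learning from $m$ examples when the cost model $c$ is known. We define a combinatorial quantity $\varepsilon_m(c)$ and prove, for every convex class and every $c$, that

$$\frac{\varepsilon_m(c)}{16}\ \le\ M_m(c)\ \le\ \text{worst-case excess cost of AnyCost under } c\ \le\ C\,\varepsilon_m(c)\log^2 m. \qquad (1)$$

Here and below, $C$ denotes an absolute constant. The score produced by AnyCost is the same for all $c$.

The main tool is a small family of rules that may abstain. For every region on which the problem is simple, one rule in the family predicts throughout that region and contradicts the truth nowhere, even outside it. The learner therefore never has to find the region. It only has to choose scores against which no rule can bet profitably, and a multiplicative weight update achieves this.

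Section 2 describes AnyCost, proves the upper bound and gives the boosting variant. Section 3 proves the lower bound and shows that convexity cannot be dropped.

---

- Given: a class $\mathcal F$ and instances $x_1,\dots,x_m$. No costs are given.
- Build the critics $k=(j,\psi,s)$ of Section 2.2. Initialize $D_1(k)=1/\big(2(J+1)|\Psi_{d_j}|\big)$.
- For $t=1,\dots,m$:
  1. Choose a distribution on the grid $\mathcal P$ such that $\mathbb E_p\sum_k D_t(k)\beta_k(x_t,p,y)\le 1+1/m$ for both labels $y$. Draw $p_t$ from it.
  2. Output the score $\hat p_t$, which is $p_t$ clipped as in Section 2.3.
  3. Receive $y_t$ and update
  $$D_{t+1}(k)=\frac{D_t(k)\,\beta_k(x_t,p_t,y_t)}{Z_t},$$
  where $Z_t$ makes the weights sum to one.

**Figure 1: AnyCost**

---

## 2 AnyCost Algorithm

### 2.1 Difference from Cost-sensitive Training

Instances lie in a domain $\mathcal X$, taken countable to avoid questions of measurability. Labels are $y\in\{-1,+1\}$, and we write $\bar y=(1+y)/2$. The function $\eta(x)=\Pr(y=+1\mid x)$ is an unknown member of a known class $\mathcal F\subseteq[0,1]^{\mathcal X}$. We assume $m\ge2$.

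A *cost model* $c$ is any pair of functions $c_+,c_-:\mathcal X\to[0,\infty)$, giving the costs of misclassifying a positive and a negative example. Put $w=c_++c_-$ and $\tau=c_-/w$. Instances with $w=0$ cost nothing and are ignored in the analysis. If the label is positive with probability $q$, predicting $+1$ instead of $-1$ saves

$$g(x,q)=c_+(x)\,q-c_-(x)(1-q)=w(x)\big(q-\tau(x)\big).$$

The *excess cost* of a prediction $\hat y$ over the Bayes prediction is thus $\big(-\hat y\,g(x,\eta(x))\big)_+$.

A *score* $p$ predicts $+1$ if $p>\tau(x)$ and $-1$ otherwise. Its excess cost is written $\ell_c(x,p)$. Only the ratio of the two costs at the current instance is used. In the fraud model of [5], $\tau$ is the overhead divided by the transaction amount whenever the amount exceeds the overhead. A learner is *cost-blind* if its scores do not depend on $c$.

A finite set $S\subseteq\mathcal X$ is *$\varepsilon$-shattered* if for every $\sigma\in\{-1,+1\}^S$, some $f\in\mathcal F$ has $\sigma_x\,g(x,f(x))\ge\varepsilon$ for all $x\in S$. Define

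$$\dim_c(\varepsilon)=\sup_{S\ \varepsilon\text{-shattered}}\ \sum_{x\in S}c_+(x)c_-(x),\qquad \varepsilon_m(c)=\inf\{\varepsilon>0:\dim_c(\varepsilon)\le m\varepsilon^2\}.$$

This is a weighted form of the fat-shattering dimension [15], with the levels prescribed by the costs. Since $\dim_c$ is non-increasing, every $\varepsilon>\varepsilon_m(c)$ satisfies $\dim_c(\varepsilon)\le m\varepsilon^2$.

The closest earlier guarantees are those for omnipredictors [10] and panpredictors [2, 21], which also serve many objectives with one score. They do not assume $\eta\in\mathcal F$. However, their objectives depend on the instance only through a family of groups fixed in advance. Their sample sizes grow with the complexity of that family and with the dimension of the hypothesis class on the whole domain. Both may be infinite here.

In covariate shift, importance weights are known to be unnecessary for regular parametric models [9] and for kernel classes with bounded density ratios [19]. Our result covers all convex classes and also lets the threshold vary with the instance. Kamalaruban and Williamson [14] prove minimax lower bounds for fixed costs and list example-dependent costs as a case for further study. Finocchiaro, Shah and Tambe [6] show that thresholding a misspecified model can be worse than cost-sensitive training. Bressan et al. [3] ask a different question, namely which cost-sensitive weak guarantees can be boosted.

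### 2.2 Choosing the Rules and $\beta$

Let $\mathcal Z$ be a set of size $N\ge 2$, and let $\mathcal C\subseteq\{-1,0,+1\}^{\mathcal Z}$. A family $V\subseteq\mathcal C$ *shatters* $S\subseteq\mathcal Z$ if every pattern in $\{-1,+1\}^S$ is the restriction of a member of $V$. In particular, $V$ shatters the empty set exactly when $V\ne\emptyset$.

**Lemma 1** *For every integer $d\ge0$ there is a family $\Psi_d\subseteq\{-1,0,+1\}^{\mathcal Z}$, with $\ln|\Psi_d|\le Cd\ln^2N$, that has the following property. Let $h\in\mathcal C$, and let $G\subseteq\mathcal Z$ have no subset of size greater than $d$ shattered by $\mathcal C$. Then some $\psi\in\Psi_d$ satisfies*

$$\psi(z)\ne0\ \text{ for all } z\in G,\qquad \psi(z)h(z)\ge0\ \text{ for all } z\in\mathcal Z. \qquad (2)$$

**Proof:** Write $V_{z,\sigma}=\{h'\in V:h'(z)=\sigma\}$ for $\sigma=\pm1$. We will declare certain pairs $(z,\sigma)$ *rejected*, and never reject a pair $(z,h(z))$. Set $\psi(z)=+1$ if $(z,-1)$ is rejected, $\psi(z)=-1$ if only $(z,+1)$ is rejected, and $\psi(z)=0$ otherwise. The second part of (2) then holds.

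For $d=0$, reject $(z,\sigma)$ when $\mathcal C_{z,\sigma}$ is empty. This single rule works for all $h$ and $G$.

Now let $d\ge1$. Let $\mathrm{sh}(V)$ be the family of subsets of $G$ shattered by $V$. For nonempty $V$ we have $1\le|\mathrm{sh}(V)|\le(N+1)^d$. Put

$$\rho_V(z,\sigma)=|\mathrm{sh}(V_{z,\sigma})|\,/\,|\mathrm{sh}(V)|.$$

Start with $V=\mathcal C$. While some $z\in\mathcal Z$ has $h(z)\neq0$ and $\rho_V(z,h(z))\le0.9$, replace $V$ by $V_{z,h(z)}$. Since $h$ stays in $V$, this stops within $10d\ln(N+1)$ steps. Fix the final $V$.

Draw $r=\lceil50\ln(8N)\rceil$ sets $S_1,\dots,S_r$ independently and uniformly from $\mathrm{sh}(V)$. By Hoeffding's inequality, the fraction of them shattered by $V_{z,\sigma}$ differs from $\rho_V(z,\sigma)$ by $0.1$ or more with probability at most $2e^{-r/50}\le1/(4N)$. We can therefore fix the sets so that all $2N$ differences are below $0.1$.

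Reject $(z,\sigma)$ if $V_{z,\sigma}$ shatters at most $0.8r$ of these sets. By the stopping condition, no pair $(z,h(z))$ is rejected. Every pair with $\rho_V\le0.7$ is rejected.

Suppose $z\in G$ and $\psi(z)=0$. Then both values $\rho_V(z,\pm1)$ exceed $0.7$. Hence more than $0.4|\mathrm{sh}(V)|$ sets $S$ are shattered by both $V_{z,+1}$ and $V_{z,-1}$. Such a set omits $z$, and $S\cup\{z\}\in\mathrm{sh}(V)$. So $z$ belongs to more than a $0.4$ fraction of the members of $\mathrm{sh}(V)$. Each member has at most $d$ elements, so there are at most $2.5d$ such points $z$. At these points, overwrite $\psi(z)$ by $h(z)$, or by $+1$ if $h(z)=0$. Now (2) holds.

The rule $\psi$ can be reconstructed without knowing $h$ or $G$. It is determined by the $O(d\ln N)$ pairs defining $V$, the $r$ sets of size at most $d$, and the overwritten values. There are $\exp(O(d\ln^2N))$ such descriptions. Let $\Psi_d$ consist of the rules they describe. ■

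The case $G=\mathcal Z$ is the disambiguation theorem of Alon, Hanneke, Holzman and Moran [1], from whom we take the idea of counting shattered sets. Voting with shattered sets also appears in [12]. The new features are that $\Psi_d$ does not depend on $G$ and that $\psi$ remains consistent with $h$ outside $G$. In this respect the lemma resembles the separation of cliques from stable sets [24] and protocols with few witnesses [11].

We apply the lemma to instances paired with hypothetical costs. Let

$$J=\lfloor\log_2 4m\rfloor,\qquad \kappa=\log_2m,\qquad d_j=\big\lfloor 4m/(2^j\kappa^2)\big\rfloor .$$

Let $\mathcal Z$ consist of the triples $z=(x,a,b)$ with $x\in\{x_1,\dots,x_m\}$ and positive integers $a,b$ such that $ab<2^{J+1}$. The *level* of $z$ is $\lfloor\log_2ab\rfloor$. Put $g_z(q)=aq-b(1-q)$. For $f\in\mathcal F$, define

$$h_f(z)=\begin{cases}+1& g_z(f(x))\ge2,\\ -1& g_z(f(x))\le-2,\\ 0&\text{otherwise.}\end{cases}$$

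Take $\mathcal C=\{h_f:f\in\mathcal F\}$. Since $N\le64m^3$, Lemma 1 gives

$$2^j\ln|\Psi_{d_j}|\le Cm. \qquad (3)$$

A *critic* is a triple $k=(j,\psi,s)$ with $0\le j\le J$, $\psi\in\Psi_{d_j}$ and $s\in\{+,-\}$. It bets against a score $p$ from the grid $\mathcal P=\{(i-\tfrac12)/m:1\le i\le m\}$ at an instance $x$, as follows.

- If $s=+$, a level-$j$ triple $z=(x,a,b)$ *objects* when $\psi(z)=+1$ and $(a-1)p\le b(1-p)$. The stake $A$ is the largest $a-1$ among objecting triples. The payoff is $v_k(x,p,y)=A(\bar y-p)/(1-p)$.
- If $s=-$, such a triple objects when $\psi(z)=-1$ and $(b-1)(1-p)\le ap$. The stake $A$ is the largest $b-1$ among objecting triples. The payoff is $v_k(x,p,y)=A(p-\bar y)/p$.

If nothing objects, $A=0$. The two cases are exchanged by swapping the labels, $a$ with $b$, and $p$ with $1-p$. The update factor is

$$\beta_k=1+\lambda_jv_k,\qquad\lambda_j=2^{-j-3}.$$

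For $s=+$, the payoff takes the values $A$ and $-B$, where $B=Ap/(1-p)$. The triple that sets the stake has $A=a-1$ and $B\le b$. Therefore

$$\lambda_jA,\ \ \lambda_jB,\ \ \lambda_jAB\ \le\ \tfrac14, \qquad (4)$$

and the same holds for $s=-$. In particular $\beta_k\in[3/4,5/4]$.

Step 1 of Figure 1 is always possible. The factor $\beta_k$ has mean $1$ when the label is positive with probability $p$. Given any label probability $q$, the nearest $p\in\mathcal P$ therefore makes every $\beta_k$ have mean at most $1+1/m$. The minimax theorem gives one distribution on $\mathcal P$ that works for both labels. This device comes from calibrated and defensive forecasting [7, 23].

### 2.3 Cumulative Misclassification Cost Upper Bound

Clipping deals with costs that are too large to be represented in $\mathcal Z$. For an instance $x$, let $f_{\min}$ and $f_{\max}$ be the infimum and supremum of $f(x)$ over $\mathcal F$, and let $\mu$ be their midpoint. Put

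$$r(t)=\min\{t-f_{\min},\ f_{\max}-t\},\qquad I(x)=\Big\{t\in(0,1):r(t)\ge\sqrt{t(1-t)/m}\Big\}.$$

The function

$$\frac{t-f_{\min}}{\sqrt{t(1-t)}}=(1-f_{\min})\sqrt{\frac t{1-t}}-f_{\min}\sqrt{\frac{1-t}t}$$

is increasing. Likewise $(f_{\max}-t)/\sqrt{t(1-t)}$ is decreasing. Also $r(t)\le\min\{t,1-t\}$, which gives $I(x)\subseteq[\frac1{m+1},\frac m{m+1}]$. Hence $I(x)$ is either empty or a closed interval containing $\mu$.

*Clipping* replaces $p$ by the nearest point of $I(x)$, or by $\mu$ if $I(x)$ is empty. Call $x$ *contested* under $c$ if $I(x)\neq\emptyset$ and $\min I(x)\le\tau(x)<\max I(x)$.

**Lemma 2** *Let $\varepsilon>\varepsilon_m(c)$. If $x$ is contested, then clipping does not change the prediction, $c_+c_-\le m\varepsilon^2$, and $c_+,c_-\le m\varepsilon$. If $x$ is not contested, every clipped score has excess cost at most $\varepsilon$.*

**Proof:** If $w\,r(\tau)>\varepsilon$, then $\{x\}$ is $\varepsilon$-shattered, so $w^2\tau(1-\tau)=c_+c_-\le m\varepsilon^2$. In every case, therefore,

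$$w\cdot\min\Big\{r(\tau),\ \sqrt{\tau(1-\tau)/m}\Big\}\le\varepsilon. \qquad (5)$$

Suppose $x$ is contested. The clipped score exceeds $\tau$ exactly when the original does. Since $\tau\in I(x)$, Eq (5) gives $c_+c_-\le m\varepsilon^2$. Since $\tau\in[\frac1{m+1},\frac m{m+1}]$, each cost is at most $m$ times the other, and so each is at most $m\varepsilon$.

Otherwise $\tau$ lies outside $I(x)$ or is its right endpoint. Then $r(\tau)\le\sqrt{\tau(1-\tau)/m}$, and (5) gives $w\,r(\tau)\le\varepsilon$. Every clipped score now makes the same prediction as $\mu$. The excess cost is at most $w(\tau-f_{\min})_+$ if $\mu>\tau$, and at most $w(f_{\max}-\tau)_+$ if $\mu\le\tau$. In either case this equals $w\,r(\tau)_+\le\varepsilon$. ■

Fix the instances $x_1,\dots,x_m$, and let their labels be drawn independently according to $\eta\in\mathcal F$. Call a critic *sound* if its rule satisfies $\psi(z)h_\eta(z)\ge0$ for all $z$. Let $\bar v_{k,t}$ be the mean of $v_k(x_t,p_t,y)$ over a label $y$ drawn according to $\eta(x_t)$.

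**Lemma 3** *With probability at least $1-\delta$, every sound critic $k=(j,\psi,s)$ satisfies*

$$\sum_{t=1}^m(\bar v_{k,t})_+\le10m+2^{j+5}\ln\frac4{\delta D_1(k)}.$$

**Proof:** Consider one round, conditioned on the past and on $p_t$, and drop the indices. By symmetry take $s=+$. Every objecting triple $z=(x,a,b)$ satisfies

$$(a-1)\frac{\eta-p}{1-p}=(a-1)\eta-\frac{(a-1)p}{1-p}(1-\eta)\ \ge\ g_z(\eta)-1. \qquad (6)$$

Soundness gives $g_z(\eta)>-2$. Applying (6) to the triple that sets the stake shows that $\bar v>-3$. If nothing objects, then $\bar v=0$.

Since $v\in\{A,-B\}$, we have $v^2=(A-B)v+AB$. By (4), $\lambda\,\mathbb Ev^2\le(|\bar v|+1)/4$. Using $1/(1+t)\le1-t+2t^2$ for $t\ge-1/2$, we obtain

$$\mathbb E\frac1\beta\le1-\lambda\Big(\bar v-\frac{|\bar v|}2-\frac12\Big)\le\exp\Big(-\lambda\Big(\frac{\bar v_+}2-5\Big)\Big). \qquad (7)$$

Define

$$W_k=\prod_t\beta_k(x_t,p_t,y_t),\qquad Y_k=\lambda_j\sum_t\Big(\frac{(\bar v_{k,t})_+}2-5\Big).$$

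By (7), $\mathbb E[e^{Y_k}/W_k]\le1$ for every sound $k$. Thus $U=\sum_{k\text{ sound}}D_1(k)e^{Y_k}/W_k$ has mean at most $1$.

The update rule gives $W:=\sum_kD_1(k)W_k=\prod_tZ_t$. Given the past, $p_t$ and $y_t$ are independent, so Step 1 gives $\mathbb EW\le(1+1/m)^m\le e$.

By Markov's inequality, $U\le2/\delta$ and $W\le2e/\delta$ both hold with probability at least $1-\delta$. On this event, every sound $k$ has

$$D_1(k)^2e^{Y_k}\le UW\le(4/\delta)^2.$$

Taking logarithms proves the lemma. ■

**Theorem 1** *Let $\mathcal F$ be any class and let $\eta\in\mathcal F$. With probability at least $1-\delta$, the scores of AnyCost satisfy*

$$\frac1m\sum_{t=1}^m\ell_c(x_t,\hat p_t)\le C\,\varepsilon_m(c)\,\log m\,\log\frac m\delta$$

*for all cost models $c$ simultaneously.*

**Proof:** Assume the event of Lemma 3, which does not involve costs. Take any $c$ with $\varepsilon_m(c)<\infty$ and any $\varepsilon>\varepsilon_m(c)$, and put $u=\kappa\varepsilon$. Represent each contested instance $x$ of the sequence by

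$$z(x)=(x,a,b),\qquad a=\lfloor c_+(x)/u\rfloor+1,\quad b=\lfloor c_-(x)/u\rfloor+1.$$

Lemma 2 and $\kappa\geq 1$ give $ab\le3m+1\le4m$, so $z(x)\in\mathcal Z$. For all $q\in[0,1]$,

$$|g_{z(x)}(q)-g(x,q)/u|\le1. \qquad (8)$$

Let $G_j$ be the set of triples $z(x)$ of level $j$. Suppose $\mathcal C$ shatters $\{z(x):x\in S\}\subseteq G_j$. By (8), $S$ is $u$-shattered. Since $-c_-\le g\le c_+$, both costs are at least $u$ on $S$, and so $ab\le4c_+c_-/u^2$ there. Hence

$$2^j|S|\le\frac{4\dim_c(u)}{u^2}\le\frac{4\dim_c(\varepsilon)}{\kappa^2\varepsilon^2}\le\frac{4m}{\kappa^2}.$$

Thus $|S|\le d_j$. Lemma 1, applied to $h_\eta$ and $G_j$, gives a rule $\psi_j\in\Psi_{d_j}$ that is nonzero on $G_j$ and whose two critics are sound. Let $K$ be the set of the $2(J+1)$ critics $(j,\psi_j,\pm)$.

Write $\ell_t=\ell_c(x_t,\hat p_t)$. We claim that

$$\ell_t/u\le3+\sum_{k\in K}(\bar v_{k,t})_+. \qquad (9)$$

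This is clear unless $\ell_t>3u$. In that case Lemma 2 shows that $x_t$ is contested and that $p_t$ makes the same prediction as $\hat p_t$. Let $z=z(x_t)=(x_t,a,b)$ have level $j$.

Suppose the prediction is $-1$. Then $p_t\le\tau(x_t)<\eta(x_t)$ and $g(x_t,\eta(x_t))=\ell_t$. By (8), $h_\eta(z)=+1$, so (2) forces $\psi_j(z)=+1$. Moreover, $c_+p_t\le c_-(1-p_t)$ implies $(a-1)p_t\le b(1-p_t)$. So $z$ objects, and the critic $k=(j,\psi_j,+)$ stakes at least $a-1$. Since $\eta(x_t)>p_t$, a larger stake only increases its mean payoff. Eqs (6) and (8) now give $\bar v_{k,t}\ge\ell_t/u-2$. If the prediction is $+1$, the same argument applies to the critic $(j,\psi_j,-)$. This proves (9).

Sum (9) over $t$ and apply Lemma 3:

$$\frac1u\sum_t\ell_t\le3m+2\sum_{j=0}^J\Big(10m+2^{j+5}\ln|\Psi_{d_j}|+2^{j+5}\ln\frac{8(J+1)}\delta\Big).$$

By (3) and $\sum_j2^j\le8m$, the right side is at most $Cm\log(m/\delta)$. Letting $\varepsilon$ decrease to $\varepsilon_m(c)$ completes the proof. ■

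The cost model in Theorem 1 may even be chosen after the scores and labels have been seen.

To score a new instance $x$ from $m$ training examples, insert $x$ among them at a uniformly random position. Run AnyCost on these $m+1$ instances until it outputs the score at that position. Let $\hat\eta(x)$ be a median of this score over the position and the internal draws.

**Corollary 1** *The score $\hat\eta$ is deterministic and cost-blind. If the training and test instances are drawn independently from any distribution $P$, then for every $\eta\in\mathcal F$ and every cost model $c$,*

$$\mathbb E\,\ell_c(x,\hat\eta(x))\le C\,\varepsilon_m(c)\log^2m.$$

**Proof:** The extended sequence is i.i.d. and independent of the insertion position. The expected excess cost of the random score therefore equals the expected average excess cost over the whole sequence. Integrate Theorem 1 over $\delta$ and use $\varepsilon_{m+1}\le\varepsilon_m$. Finally, at any threshold the random score makes the same prediction as its median with probability at least $1/2$. Taking the median thus at most doubles the excess cost. ■

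### 2.4 Example

In the fraud model of [5], $c_-$ is a fixed overhead $o$ and $c_+=(\mathrm{amt}-o)_+$. Suppose amounts are at most $R$, and the Bayes rules $\mathrm{sign}(f-\tau)$, $f\in\mathcal F$, have VC dimension $d$ on the transactions above the overhead. Then $\dim_c(\varepsilon)\le doR$, and the excess cost of AnyCost is $O(\sqrt{doR/m}\,\log^2m)$. The learner needs to know neither the overhead nor which attribute is the amount. The class may be arbitrarily complex on the cheap transactions.

The guarantee does not come from estimating $\eta$ accurately. On an infinite domain, let $\mathcal F=\{f:\sum_x(f(x)-\frac12)_+\le1\}$. This convex class contains every function into $[0,\frac12]$, so it admits no uniformly consistent estimator. Yet for unit costs $\dim_c(\varepsilon)\le2/\varepsilon$, and $\varepsilon_m(c)\le(2/m)^{1/3}$.

Nor is it enough to fit the model in the usual way and recalibrate the score. Take two instances $x',x''$ of probability $0.1$ each, and spread the remaining probability uniformly over a set $X_0$ of $m^3$ instances. Let

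$$\mathcal F=\Big\{\tfrac{1+f}2:\ |f(x')|+|f(x'')|+2\sup_{X_0}|f|\le1\Big\}.$$

Let the true $f$ equal $\frac12$ at $x'$, $-\frac12$ at $x''$, and $0$ on $X_0$. With probability tending to one, no instance of $X_0$ repeats and the three sample frequencies are close to their means. Each unit of the budget spent on fitting the noise in $X_0$ then lowers the mean of $(y-f)^2$ by at least $0.4-o(1)$. A unit spent at $x'$ or $x''$ lowers it by at most $0.2+o(1)$.

Least squares therefore gives both instances the score $\frac12$, and no function of the score can separate them. With unit costs on $\{x',x''\}$ and zero costs elsewhere, its excess cost is at least $0.05-o(1)$, whereas $\varepsilon_m(c)\le\sqrt{2/m}$.

### 2.5 Alternative Method

AnyCost enumerates its critics and is not computationally efficient. A weaker guarantee, still valid for every cost model, can be obtained by boosting.

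Let $\mathcal F$ be the convex hull of a class $\mathcal H\subseteq[0,1]^{\mathcal X}$. Assume a deterministic weak learner that, given real coefficients $s_i$, returns an $h\in\mathcal H$ maximizing $\sum_is_ih(x_i)$. Where AdaCost weights examples by their costs, we lower the weight of examples on which the weak learner can fit random labels.

Insert the test instance at a uniformly random position, giving $n=m+1$ instances. Start with all weights $\omega_i=1$.

1. Repeat $n$ times. Draw uniform signs $\sigma_1,\dots,\sigma_n$. For each $i$, call the weak learner on the coefficients $(\sigma_j\omega_j)_j$ twice, with $\sigma_i$ replaced by $+1$ and by $-1$. Call the results $h_i^+$ and $h_i^-$, and put $\rho_i=\frac12\big(h_i^+(x_i)-h_i^-(x_i)\big)$. After all these calls, increase each $1/\omega_i$ by $\rho_i$.
2. Draw fair bits $\xi_i$ for the training examples, and set $\xi_i=0$ for the test instance. Run $n$ rounds of Frank–Wolfe boosting on $\Phi(f)=\sum_i\xi_i\omega_i(f(x_i)-\bar y_i)^2$ over $\mathcal F$. Use the resulting vote $\hat f$ as the score.

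This takes $O(m^2)$ calls per test instance. For $s\in[0,\infty)^n$, define

$$R(s)=\mathbb E_\sigma\max_{h\in\mathcal H}\sum_i\sigma_is_ih(x_i).$$

This function is convex and even in each coordinate, so it is non-decreasing in each. Write $w_i=w(x_i)$, and let $\mathfrak R=\frac1n\mathbb E\,R(w_1^2,\dots,w_n^2)$ be the Rademacher complexity of $\mathcal H$ weighted by the squared costs.

**Theorem 2** *For every $P$, every $\eta\in\mathcal F$ and every cost model $c$,*

$$\mathbb E\,\ell_c(x,\hat f(x))\le8\sqrt{\Big(\mathfrak R+\frac{\mathbb Ew^2}n\Big)\ln n}.$$

**Proof:** First fix the instances. Adding the optimality inequalities for $h_i^+$ and $h_i^-$ shows that $0\le\rho_i\le\frac12$. If $h_\sigma$ is the response to the unmodified signs, then $\mathbb E\rho_i=\mathbb E\,\sigma_ih_\sigma(x_i)$. Given the past, each round therefore has

$$\mathbb E\sum_i\omega_i\rho_i=R(\omega),\qquad \mathbb E\sum_iw_i^2\rho_i\le R(w^2).$$

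We have $\omega_i\rho_i\le2\ln(1+\omega_i\rho_i)$, and these logarithms telescope over the rounds to at most $\ln(1+n/2)\le\ln n$. The weights only decrease, so the final weights satisfy

$$\mathbb ER(\omega)\le2\ln n,\qquad\mathbb E\sum_i\frac{w_i^2}{\omega_i}\le\sum_iw_i^2+nR(w^2). \qquad (10)$$

These weights are independent of the labels and of $\xi$.

Put $e_i=\hat f(x_i)-\eta(x_i)$. The excess cost at $x_i$ is at most $w_i|e_i|$. For the analysis, give all $n$ instances labels and fair bits. The algorithm is this experiment conditioned on the test bit being zero. Its expected excess cost is thus at most

$$\frac2n\,\mathbb E\sum_i(1-\xi_i)w_i|e_i|. \qquad (11)$$

After $n$ rounds, Frank–Wolfe is within $2C_\Phi/(n+2)$ of the minimum, where $C_\Phi$ is the curvature constant [13]. Here $C_\Phi\le2\sum_i\omega_i\le2n$. Hence $\Phi(\hat f)\le\Phi(\eta)+4$, which rearranges to

$$\sum_i(1-\xi_i)\omega_ie_i^2\le4+2\sum_i\xi_i\omega_i\big(\bar y_i-\eta(x_i)\big)e_i+\sum_i(1-2\xi_i)\omega_ie_i^2.$$

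Bound each sum on the right by its supremum over $\mathcal F$. Symmetrizing with an independent copy of the labels shows that the first supremum has mean at most $R(\omega)$. The second has mean at most $2R(\omega)$ by the contraction inequality [16], which says that applying $L$-Lipschitz maps to the coordinates multiplies a Rademacher average by at most $L$. By (10),

$$\mathbb E\sum_i(1-\xi_i)\omega_ie_i^2\le4+8\ln n\le14\ln n.$$

Apply the Cauchy–Schwarz inequality to (11), use the second part of (10), and average over the instances. ■

These weights approximate a Lozanovskii factorization [18] for the seminorm $R$. They play a role like that of Lewis weights [17].

Suppose $w\le1$ and $\mathcal H$ is binary with VC dimension $d\ge1$ on the unknown set $\{w>0\}$. Then $\mathfrak R=O(\sqrt{d/m})$, and the excess cost is $O\big((d/m)^{1/4}\sqrt{\log m}\big)$, however complex $\mathcal H$ is elsewhere.

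## 3 Comparison with Cost-aware Learners

### 3.1 Set up

**Benchmark:** A *cost-aware* learner is given $\mathcal F$, the entire cost model and $m$ i.i.d. examples. It may be randomized, and its output need not be a thresholded score. Let

$$M_m(c)=\inf_{\text{cost-aware learners}}\ \ \sup_{P,\ \eta\in\mathcal F}\ \mathbb E[\text{excess cost on a fresh instance}].$$

**Classes:** We call $\mathcal F$ *convex up to a link* if $\mathcal F=\{\phi\circ f:f\in\mathcal K\}$, where $\mathcal K$ is a convex set of functions into an interval and $\phi$ is a continuous, strictly increasing map from that interval into $[0,1]$. This includes the additive logistic models that underlie boosting [8], with or without a bound on the total vote weight. It also includes generalized linear models, kernel balls, smoothness classes and monotone functions.

### 3.2 Results

**Theorem 3** *If $\mathcal F$ is convex up to a link, then $M_m(c)\ge\varepsilon_m(c)/16$ for every cost model $c$. Consequently (1) holds, and the single cost-blind score $\hat\eta$ satisfies*

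$$\sup_{P,\ \eta\in\mathcal F}\mathbb E\,\ell_c(x,\hat\eta(x))\le C\,M_m(c)\log^2m\qquad\text{for every } c.$$

**Proof:** We use Assouad's method. Take $0<\varepsilon<\varepsilon_m(c)$. There is an $\varepsilon$-shattered set $S$ with

$$\Delta=\sum_{x\in S}c_+(x)c_-(x)>m\varepsilon^2.$$

For $x\in S$ put $\gamma_x=\varepsilon/w(x)$. Shattering gives $\gamma_x\le\min\{\tau(x),1-\tau(x)\}$.

We first check the standard fact that convexity makes shattering exact. Let $q\in\mathbb R^S$ satisfy $|q_x-\tau(x)|\le\gamma_x$. By continuity, each $q_x$ is in the range of $\phi$, so we may put $v=\phi^{-1}(q)$. For each sign pattern $\sigma$, some $f_\sigma\in\mathcal K$ has $\sigma_x(f_\sigma(x)-v_x)\ge0$ on $S$. If $v$ were outside the convex hull of the restrictions $f_\sigma|_S$, some $\theta$ would satisfy $\langle\theta,f_\sigma|_S-v\rangle<0$ for all $\sigma$. Choosing $\sigma$ to match the signs of $\theta$ gives a contradiction. So $q$ is the restriction of a member of $\mathcal F$.

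In particular, for each $\sigma$ there is an $\eta_\sigma\in\mathcal F$ equal to $\tau(x)+\sigma_x\gamma_x/4$ on $S$. Let $P(x)=c_+(x)c_-(x)/\Delta$ on $S$, and draw $\sigma$ uniformly.

Consider two patterns that differ only at $x$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, the divergence between their training samples is at most

$$mP(x)\,\frac{(\gamma_x/2)^2}{\frac34\tau(x)(1-\tau(x))}=\frac{m\varepsilon^2}{3\Delta}<\frac13.$$

By Pinsker's inequality, their total variation distance is below $1/2$. Every learner therefore predicts $-\sigma_x$ at $x$ with probability at least $1/4$. Each such prediction has excess cost $\varepsilon/4$, so $M_m(c)\ge\varepsilon/16$. Let $\varepsilon$ increase to $\varepsilon_m(c)$, and combine with Corollary 1. ■

Theorem 3 also shows that the rate $(d/m)^{1/4}$ of Section 2.5 is the best possible in terms of $d$, up to logarithms. Take $b\le m$ blocks of $k$ instances, where $k$ is a power of two. On each block independently, let a weak hypothesis equal $(1\pm r)/2$ for some row $r$ of a $k\times k$ Hadamard matrix. The VC dimension is at most $b\log_2 2k$. By Parseval's identity, the convex hull contains $(1+\sigma/\sqrt k)/2$ for every sign pattern $\sigma$. With $c_\pm=\frac12$ and $k$ of order $\sqrt{m/b}$, this gives $\varepsilon_m(c)=\Omega((b/m)^{1/4})$.

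The upper bound in Corollary 1 holds for all classes. For a class that is not convex, however, a cost-aware learner can do polynomially better than any cost-blind one.

**Theorem 4** *For every $m\ge2$ there is a class $\mathcal F$ such that every cost-blind learner has, for some cost model $c$, a worst-case excess cost that is positive and at least $m^{1/4}M_m(c)/500$.*

**Proof:** Let $\mathcal X=\{1,\dots,m\}$ and

$$\mathcal F=\{(1+\sigma\mathbf 1_G)/2:\ G\subseteq\mathcal X,\ \sigma=\pm1\}.$$

For $T\subseteq\mathcal X$, let $c^T$ be the cost model $c_+=c_-=\mathbf 1_T$. Predicting $-\sigma$ on $G\cap T$ has excess cost $1$, and every other prediction has excess cost $0$.

Consider the following learner, which knows $T$. At an instance seen in training, it repeats the first label observed there. At an unseen instance, it takes the majority of the first labels of the distinct seen instances in $T$.

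Condition on the multiset of all $m+1$ instances, and suppose it contains $s+1$ distinct members of $G\cap T$. The test instance is an unseen member of $G\cap T$ with probability at most $(s+1)/(m+1)$. In that case the vote consists of $s$ correct labels and at most $|T|$ fair coins. By Hoeffding's inequality, it fails with probability at most $e^{-s^2/(2|T|)}$. Maximizing over $s$ gives

$$M_m(c^T)\le\big(\sqrt{|T|}+1\big)/m. \qquad (12)$$

Now fix a cost-blind learner. Let $P$ and $\sigma$ be uniform, and put each instance in $G$ independently with probability $q=1/(10\sqrt m)$. Use the cost model $c^G$.

Suppose $x$ occurs $n_x$ times in the sample. Its labels all equal $\sigma$ with probability $q$, and otherwise they are fair coins. The divergence between their distributions under the two signs is at most

$$q\ln\Big(1+\frac{q\,2^{n_x}}{1-q}\Big)\le2q^2\,2^{n_x}.$$

Since $\mathbb E2^{n_x}=(1+1/m)^m\le e$, the divergence between the two sample distributions is at most $2eq^2m=e/50$. Their total variation distance is thus below $0.17$.

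The test instance is unseen with probability $(1-1/m)^m\ge1/4$. Hence, with probability at least $(0.25-0.17)/2=1/25$, it is unseen and its score predicts $-\sigma$ at threshold $1/2$. An unseen instance lies in $G$ with probability $q$, independently of $\sigma$ and the sample. So the expected excess cost is at least $q/25=1/(250\sqrt m)$.

On the other hand, $\mathbb E(\sqrt{|G|}+1)/m\le2m^{-3/4}$. Some pair $(G,\sigma)$ therefore has excess cost at least $m^{1/4}/500$ times $(\sqrt{|G|}+1)/m$. Eq (12) completes the proof. ■

## 4 Conclusion

The work on AdaCost asked whether a cost model can be used to improve learning. For correctly specified convex models, we have shown that it improves the minimax excess cost by at most a factor $O(\log^2m)$, however the costs depend on the example. One score is nearly optimal for all cost models, and the dimension $\dim_c$ determines the attainable cost for each. Without convexity, knowing the costs can be worth a polynomial factor.

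The comparison assumes $\eta\in\mathcal F$ and takes the worst case over instance distributions. It therefore leaves room for cost-sensitive training to help when the model is wrong, or on a particular distribution. We do not know whether the logarithmic factor is necessary. We also do not know for which classes the full guarantee of AnyCost can be attained with polynomially many calls to a weak learner.
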